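# Sharp Regret Analysis of Thompson Sampling using Standard and Fractional Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm $\alpha$-TS is Thompson sampling with the likelihood raised to a power $\alpha$. Jaiswal, Pati, Bhattacharya and Mallick bounded its frequentist regret by $\mathcal O(\sqrt{KT\log K})$ for general priors. Their bound rests on a finite sample Bernstein–von Mises theorem and diverges as $\alpha\to1$. They left the standard case $\alpha=1$ open and conjectured a matching lower bound.

Under a separation condition and a prior mass condition alone, we prove the bound $\sigma\sqrt{KT/\alpha}\,(\sqrt{2\log K}+C)+C\sum_k\Delta_k$ for all $\alpha\in(0,1]$. Here $\sigma$ is the scale of the rewards and $\Delta_k$ is the gap of arm $k$. For $\alpha<1$ we also reduce the leading constant of the instance-dependent bound to $2\sigma^2/\alpha$. For regular parametric models of any dimension, including heavy-tailed ones, we show that the worst-case regret over a compact parameter set is $(1+o(1))\sqrt{2v^*KT\log K/\alpha}$, where $v^*$ is the largest Cramér–Rao bound for the mean reward. In one-parameter exponential families, a lower bound of this order holds for every prior shared by the arms.

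## 1 Introduction

In a stochastic multi-armed bandit (MAB) problem, an agent repeatedly selects one of $K$ arms and observes a reward from that arm only. Thompson sampling (TS) [Thompson, 1933] keeps a posterior distribution for each arm, draws one parameter from each posterior, and plays the arm whose draw has the largest mean. The rule makes sense for any prior and any likelihood.

Its performance is measured by the regret over $T$ rounds. Instance-dependent bounds are expressed through the gaps between the mean rewards, while instance-independent bounds remain useful when the gaps are arbitrarily small. Most bounds of the second kind use an explicit formula for the posterior [Agrawal and Goyal, 2017; Jin et al., 2022].

An exception is the work of Jaiswal, Pati, Bhattacharya and Mallick [2023], cited below as JPBM. They temper the likelihood by $\alpha\in(0,1)$ and allow general priors. Their main theorem charges each sufficiently suboptimal arm a leading term

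$$
\frac{9(r_0+1)\log(TC(\alpha)\Delta_k^2/9)}{C(\alpha)\Delta_k},\qquad C(\alpha)=\frac{D(1-\alpha)\min(2\alpha,1-\alpha)}{16}. \tag{1}
$$

This yields regret $\mathcal O(\sqrt{KT\log K/C(\alpha)})$. Here $D=1$ for $1$-sub-Gaussian rewards, and $r_0$ comes from a Bernstein–von Mises (BvM) approximation. The theorem also requires a prior mass constant and a deviation constant to be numerically small.

**Our contributions:** We strengthen this theorem in four ways.

1. We remove the BvM conditions and both smallness requirements, and replace the coefficient $9(r_0+1)/C(\alpha)$ by $2\sigma^2/\alpha$ (Theorem 1). The parameter may have any finite dimension.
2. We cover standard TS. The instance-independent bound is uniform over $\alpha\in(0,1]$ (Theorem 2). So is the instance-dependent bound in one-parameter exponential families.
3. We determine the worst-case regret in regular models, including its leading constant (Theorem 3). The constant is governed by the Fisher information, and it can be finite when the reward variance is infinite.
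4. We prove the $\Omega(\sqrt{KT\log K})$ lower bound conjectured by JPBM. In one-parameter exponential families the common prior may be arbitrary, even discrete or singular (Theorem 4).

Section 2 defines the problem and reviews related work. Section 3 gives the assumptions, the results and a proof sketch. Section 4 verifies the assumptions in examples. Complete proofs are in the appendix.

## 2 Problem setup

Let $\{P_\theta:\theta\in\Theta\}$ be a family of reward distributions with jointly measurable densities $p_\theta$ and finite means $\mu(\theta)$. Arm $k\in[K]$, where $K\ge2$, has true parameter $\theta_{0,k}$ and mean $\mu_{0,k}$. Let $i^*$ be an optimal arm and $\mu^*$ its mean. Put $\Delta_k=\mu^*-\mu_{0,k}$ and $\Delta_{\max}=\max_k\Delta_k$.

We write $i_t$ for the arm played in round $t$ and $n_k(t)$ for the number of pulls of arm $k$ up to that round. The expected regret is

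$$\mathcal R(T)=\sum_k\Delta_k\,\mathbb E\,n_k(T).$$

The $n$th pull of arm $k$ returns $x_{k,n}$, where the *streams* $(x_{k,n})_{n\ge1}$ are independent and i.i.d. from $P_{\theta_{0,k}}$. The Rényi divergence of order $\beta$ is $D_\beta(P\|P')=(\beta-1)^{-1}\log\int p^\beta (p')^{1-\beta}$.

### 2.1 $\alpha$-Thompson Sampling

Fix $\alpha\in(0,1]$ and priors $\Pi_k$. After $n\ge0$ observations, the $\alpha$-posterior of arm $k$ is

$$\Pi_{k,n}(d\theta)\propto\prod_{i\le n}p_\theta(x_{k,i})^\alpha\,\Pi_k(d\theta).$$

In round $t$, $\alpha$-TS draws $\theta_k^t\sim\Pi_{k,n_k(t-1)}$ independently over $k$. It plays an arm attaining $M_t=\max_k\mu(\theta_k^t)$, with ties broken uniformly. Standard TS is the case $\alpha=1$.

We use no warm-up samples. Adding them, as JPBM do, only shifts the starting value of $n$ and leaves our upper bounds valid.

### 2.2 Related Works

Agrawal and Goyal [2017] proved an $\mathcal O(\sqrt{KT\log K})$ bound for a Gaussian sampler, and a lower bound of the same order for that sampler. Jin et al. [2022] obtained this upper bound for conjugate Gaussian and Bernoulli TS. For other one-parameter exponential families they replace the posterior by a specially designed distribution. Wang [2026] obtains the same order with a Gaussian profile likelihood. Modifying the algorithm can remove the factor $\sqrt{\log K}$ [Jin et al., 2021, 2022].

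Instance-dependent bounds for exact posteriors are known for Jeffreys priors [Korda et al., 2013] and for log-concave models [Mazumdar et al., 2020]. Jaiswal et al. [2026] extend the BvM approach to generalized linear bandits, again with $\alpha<1$. Precise worst-case results for UCB appear in Kalvit and Zeevi [2021] and Han et al. [2024].

| Work | Sampling distribution | Instance-independent upper bound | Matching lower bound |
|---|---|---|---|
| Agrawal and Goyal | Gaussian | $\mathcal O(\sqrt{KT\log K})$ | in order |
| Jin et al. (2022) | conjugate or designed | $\mathcal O(\sqrt{KT\log K})$ | – |
| JPBM | general, $\alpha<1$, BvM conditions | $\mathcal O(\sqrt{KT\log K/C(\alpha)})$ | conjectured |
| This paper | general, $\alpha\le1$, any dimension | $(1+o(1))\sqrt{2v^*KT\log K/\alpha}$ | including the constant |

## 3 Regret Bounds

Our assumptions use the following notion, in which $P_0=P_{\theta_0}$ has density $p_0$. All sets are understood to be measurable.

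**Definition 1.** A set $G\subseteq\Theta$ is *$r$-separated* from $\theta_0$ if every mixture $p_\nu=\int p_\theta\,\nu(d\theta)$ with $\nu(G)=1$ satisfies

$$\int p_\nu^\beta p_0^{1-\beta}\le e^{-\beta(1-\beta)r^2/2}\qquad\text{for all }\beta\in(0,1).$$

A set is *$(N,r)$-separated* if it is a union of at most $N$ such sets. Sets $(U_R)_{R>0}$ are *localizing* at $\theta_0$ if $U_R=\Theta$ for $R\ge1$ and each $\Theta\setminus U_R$ is $(N,R)$-separated.

Separation passes to subsets, and every set is $0$-separated. One may think of $U_R$ as a ball of radius proportional to $R$. For $q>2$, define the half ball

$$B_r=\{\theta:\ D_q(P_0\|P_\theta)\le r^2/2,\ \ \mu(\theta)\ge\mu(\theta_0)\}.$$

The next two assumptions are imposed at $\theta_0=\theta_{0,k}$ for every arm, with common constants.

**Assumption 3.1 (Separation).** For $0<\delta\le\Delta_{\max}$, the set $\{|\mu(\theta)-\mu_{0,k}|\ge\delta\}$ is $(N,\delta/\sigma)$-separated.

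This is a version for mixtures of the Rényi condition of JPBM. It holds for $\sigma$-sub-Gaussian models and for one-parameter exponential families with variance at most $\sigma^2$.

**Assumption 3.2 (Prior thickness).** There are localizing sets and constants $q>2$ and $\kappa,d\ge1$ such that

$$\Pi_k(U_R)\le\kappa(R/r)^d\,\Pi_k(B_r)\qquad\text{for }0<r\le R\le1 .$$

This combines local covering and prior mass ratio conditions of the type introduced by Ghosal, Ghosh and van der Vaart [2000]. The constant $\kappa$ may be large.

Neither assumption involves differentiability. To identify the exact worst-case regret, we use the following class.

**Definition 2.** A model with $\Theta\subseteq\mathbb R^d$ open is *regular* if $\mu$ is $C^1$ with nonvanishing gradient and the following conditions hold.

- **(R1)** The map $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable into $L^2$, with nonsingular Fisher information $I(\theta)$.
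- **(R2)** For each $q>1$, every point has a neighborhood on which $D_q(P_\theta\|P_{\theta'})\le C\|\theta-\theta'\|^2$ for some $C$.
- **(R3)** For some bounded vector-valued statistic $\psi$, the map $\theta\mapsto\mathbb E_\theta\psi$ is a homeomorphism onto its image.

A prior is *regular* if it has a bounded, continuous, positive density. The Cramér–Rao bound for the mean is

$$v(\theta)=\nabla\mu(\theta)^\top I(\theta)^{-1}\nabla\mu(\theta).$$

By a *one-parameter exponential family* we mean $p_\theta(x)=e^{\theta x-A(\theta)}$, with respect to a nondegenerate base measure, on an open interval $\Theta$. Such a family is regular, with $v=A''$.

### 3.1 A time-uniform bound on posterior odds

The following lemma replaces the BvM theorem. For one stream drawn from $P_0$, put

$$L_n(\theta)=\prod_{i\le n}\frac{p_\theta(x_i)}{p_0(x_i)},\qquad Z_n(G)=\int_GL_n^\alpha\,d\Pi .$$

**Lemma 1.** Let $(U_R)$ be localizing sets and let $F$ be $(N,\delta)$-separated, where $\delta\ge0$. Let $R>0$ satisfy $R\ge\delta$, and let $\beta\in(0,1)$. Suppose that $\Pi(B_r)>0$ and

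$$\Pi(F\cap U_{2^jR})\le a\,2^{jd}\,\Pi(B_r)\qquad\text{for all integers }j\ge0.$$

Then there is a random variable $\xi\ge0$ with $\mathbb P(\xi>x)\le3Ne^{-x}$ such that

$$
\frac{Z_n(F)}{Z_n(B_r)}\le a\exp\left\{\frac C\beta+\alpha\Big(\frac1\beta+\frac1{q-1}\Big)\xi-\frac{\alpha n}2\big[(1-\beta)\delta^2-r^2\big]\right\}. \tag{2}
$$

This holds simultaneously for all $n$ with $\beta(1-\beta)\alpha nR^2\ge1$, and for all $n$ if $R\ge1$. The constant $C$ depends only on $N$ and $d$.

Under Assumption 3.2 we may take $a=\kappa((R\wedge1)/r)^d$ whenever $r\le R\wedge1$.

The order $\beta$ is free and is not tied to $\alpha$. Small $\beta$ gives the sharp decay rate needed for suboptimal arms. Taking $\beta$ near one gives the tail bound needed for the optimal arm.

### 3.2 Main Results

We begin with the instance-dependent bound.

**Theorem 1.** (a) Suppose Assumptions 3.1 and 3.2 hold and $\alpha\le\alpha_0<1-1/q$. Put $\ell_k=\log(e+\alpha T\Delta_k^2/\sigma^2)$. For all $T\ge1$ and $\lambda\ge0$,

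$$
\mathcal R(T)\le\lambda T+\sum_{k:\Delta_k>\lambda}\left\{\frac{\sigma^2\,(2\ell_k+C\ell_k^{2/3})}{\alpha\Delta_k}+C\Delta_k\right\},
$$

where $C$ depends only on $N,\kappa,d,q,\alpha_0$.

(b) Consider a one-parameter exponential family with a common regular prior and true parameters in a compact set $\mathcal C\subset\Theta$. For all $\alpha\in(0,1]$, $T\ge1$ and $\lambda\ge0$,

$$\mathcal R(T)\le\lambda T+C\sum_{k:\Delta_k>\lambda}\frac{\log(e+\alpha T\Delta_k^2)}{\alpha\Delta_k},$$

where $C$ depends only on the family, the prior and $\mathcal C$.

For regular models and priors, Assumption 3.2 holds for every $q$. Part (a) then applies to every $\alpha<1$ and improves on (1). The next bound needs no restriction on $\alpha$.

**Theorem 2.** Under Assumptions 3.1 and 3.2, for all $\alpha\in(0,1]$, $K\ge2$ and $T\ge1$,

$$\mathcal R(T)\le\sigma\sqrt{\frac{KT}\alpha}\left(\sqrt{2\log K}+C\right)+C\sum_k\Delta_k ,$$

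where $C$ depends only on $N,\kappa,d,q$.

For $S\subseteq\Theta$, let $\mathcal R^*(S)$ be the supremum of $\mathcal R(T)$ over instances with all parameters in $S$. Limits below are taken along any sequence of triples $(K,T,\alpha)$ such that

$$\alpha\in(0,1],\qquad K\to\infty,\qquad \frac{\alpha T}{K\log K}\to\infty. \tag{3}$$

**Theorem 3.** Consider a regular model with a common regular prior. Let $\mathcal C\subset\Theta$ be a nonempty compact set that is the closure of its interior, and put $v^*=\max_{\mathcal C}v$. Then

$$\mathcal R^*(\mathcal C)=(1+o(1))\sqrt{\frac{2v^*KT\log K}{\alpha}} .$$

Thus the prior has no first-order effect on the worst case, and tempering costs exactly a factor $\alpha^{-1/2}$. For Gaussian rewards $v^*=\sigma^2$, so the leading constant in Theorem 2 cannot be lowered.

**Theorem 4.** Consider a one-parameter exponential family in which all arms use the same, arbitrary, prior $\Pi$. For every open interval $J\subseteq\Theta$ with $\Pi(J)>0$,

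$$\liminf\ \frac{\mathcal R^*(J)}{\sqrt{2KT\log K/\alpha}}\ \ge\ \inf_{\theta\in J}\sqrt{A''(\theta)} .$$

Every prior charges some interval on which the right side is positive. Hence no fixed common prior removes the factor $\sqrt{\log K}$. Taking $J$ small also shows that no prior with full support improves the constant of Theorem 3.

### 3.3 Proof sketch

Define

$$V_k(\delta)=\#\{t\le T:i_t=k,\ \mu(\theta^t_k)\ge\mu_{0,k}+\delta\},\qquad W(\varepsilon)=\#\{t\le T:M_t\le\mu^*-\varepsilon\}.$$

For $\eta\in(0,1)$, each pull of a suboptimal arm $k$ is counted in at least one term of

$$n_k(T)\le V_k((1-\eta)\Delta_k)+W(\eta\Delta_k). \tag{4}$$

The first term is controlled by posterior concentration.

**Lemma 2.** Suppose Assumption 3.2 holds. Let $F$ be $(N,\delta)$-separated from $\theta_{0,k}$, with $\delta>0$, and let $\ell\ge1$. There is an integer $\tau$, determined by the stream of arm $k$, such that $\Pi_{k,n}(F)\le e^{-\ell}$ for all $n\ge\tau$, and

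$$\mathbb E\tau\le1+\frac{2\ell+C\sqrt\ell}{\alpha\delta^2}.$$

The expected number of rounds $t\le T$ with $i_t=k$ and $\theta_k^t\in F$ is at most $\mathbb E\tau+Te^{-\ell}$.

For the second term we use an inequality of Agrawal and Goyal [2017]. Let $\mathcal X$ be the $\sigma$-field of all streams. Let $\mathbb P_t$ denote probability given $\mathcal X$ and all randomization before round $t$.

**Lemma 3.** Let $H$ be $(-\infty,y)$ or $(-\infty,y]$. For any arm $k$ with $p=\Pi_{k,n_k(t-1)}(\mu\notin H)>0$,

$$\mathbb P_t(M_t\in H)\le\frac{1-p}{p}\,\mathbb P_t(i_t=k).$$

Let $O_n$ be the odds of the event $\{\mu\le\mu^*-\varepsilon\}$ under $\Pi_{i^*,n}$. At $\alpha=1$, the first moments of these odds are too large to give the desired bound [Jin et al., 2021]. Jin et al. [2022] address this by truncating on a confidence event. We use a fractional moment, which is enough because $W\le T$.

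**Lemma 4.** Suppose Assumptions 3.1 and 3.2 hold. Let $s\in[1/2,1]$ satisfy $s\alpha\le\alpha_0<1-1/q$, and let $0<\varepsilon\le\Delta_{\max}$. Then, for every $n_1\in(0,\infty]$,

$$\mathbb E\Big(\sum_{1\le n\le n_1}O_n\Big)^s\le C\min\Big\{n_1,\frac{\sigma^2}{\alpha\varepsilon^2}\Big\}^s .$$

Moreover,

$$\mathbb EW(\varepsilon)\le\kappa+\mathbb E\min\Big\{T,\sum_{n\ge1}O_n\Big\}\le\kappa+CT^{1-s}\Big(\frac{\sigma^2}{\alpha\varepsilon^2}\Big)^s .$$

Theorem 1(a) uses $s=1$. For Theorem 2 we integrate $W(\varepsilon)$ over $\varepsilon$, once for all arms, and any $s>1/2$ suffices. This is why $\alpha=1$ is within reach.

The lower bounds apply Lemma 3 to the *suboptimal* arms. While many of them can still produce a high draw, the optimal arm is rarely played. The required anti-concentration comes from the next lemma and a change of measure.

**Lemma 5.** Let $F=\{\mu<\mu(\vartheta)\}$, and let $\pi_m$ be the $\alpha$-posterior probability of $\Theta\setminus F$ after $m$ observations. Suppose that, for every $q>2$, there are localizing sets at $\theta_0=\vartheta$ and constants $\kappa,d$ with

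$$\Pi(B_r)>0,\qquad \Pi(F\cap U_R)\le\kappa(R/r)^d\,\Pi(B_r)\qquad(0<r\le R\le1). \tag{5}$$

Then for each $\eta\in(0,1)$ there is a constant $C$ such that, for all $\alpha\in(0,1]$, $m_1\ge1$ and $x\ge0$,

$$\mathbb P_\vartheta\Big(\sum_{0\le m<m_1}\pi_m^{-1}>Cm_1e^{(1+\eta)\alpha x}\Big)\le Ce^{-x}.$$

Finally, every prior on the line has a point with the one-sided mass estimates needed for (5).

**Lemma 6.** Let $\Pi$ be a probability measure on $\mathbb R$ and $J$ an open interval with $\Pi(J)>0$. There are $\vartheta\in J$ and $c>0$ such that

$$\Pi([\vartheta,\vartheta+r))\ge cr\quad(0<r\le c),\qquad \Pi([\vartheta-r,\vartheta))\le r/c\quad(r>0).$$

## 4 Examples

The first proposition gives explicit values of $\sigma$.

**Proposition 1.** (a) Let $f$ be a statistic with $\mathbb E_\theta f\ge\mathbb E_{\theta_0}f+\sigma r$ for all $\theta\in G$. Suppose that

$$\log\mathbb E_\theta e^{\lambda(f-\mathbb E_\theta f)}\le\sigma^2\lambda^2/2\qquad\text{for }|\lambda|\le r/\sigma,\ \ \theta\in G\cup\{\theta_0\}.$$

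Then $G$ is $r$-separated. In particular, a $\sigma$-sub-Gaussian model satisfies Assumption 3.1 with $N=2$.

(b) A one-parameter exponential family with $A''\le\sigma^2$ on $\Theta$ satisfies Assumption 3.1 with $N=2$.

The second shows that, for small gaps in a regular model, $\sigma^2$ can be replaced by the Cramér–Rao bound.

**Proposition 2.** Consider a regular model, a regular prior and a compact set $\mathcal C\subset\Theta$.

(a) For every $q>2$, Assumptions 3.1 and 3.2 hold with constants that are uniform over instances with parameters in $\mathcal C$.

(b) If $\sigma_0^2>\max_{\mathcal C}v$, there are $N$ and $\delta_0>0$ such that $\{\mu\ge\mu(\theta_0)+\delta\}$ is $(N,\delta/\sigma_0)$-separated from $\theta_0$ for all $\theta_0\in\mathcal C$ and $0<\delta\le\delta_0$.

**Exponential families.** Conditions (R1) and (R2) follow from smoothness of the log-partition function. In the one-parameter case, $\psi=\arctan$ gives (R3), because its expectation is strictly increasing.

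Categorical rewards on the open simplex are regular, with $\psi$ the vector of cell indicators. Gaussian rewards with unknown mean and variance are regular, with $\psi=(\mathbb 1\{x\le0\},\mathbb 1\{x\le1\})$. In these examples $v$ is the reward variance.

**Location families.** Let $p_\theta(x)=f(x-\theta)$, where $f$ is a positive $C^1$ density with mean zero. For $X\sim f$, assume that

$$\sup_{|t|\le a}\mathbb E\,e^{a|(\log f)'(X+t)|}<\infty\qquad\text{for some }a>0.$$

This is essentially the score condition that JPBM impose on sub-Gaussian noise. The Fisher information $I(f)$ is finite, which gives (R1), and $\psi=\arctan$ gives (R3).

For (R2), put $Y=\log\{f(X)/f(X-h)\}$. Jensen's inequality bounds $\mathbb Ee^{a|Y|/|h|}$ uniformly for small $h$. Since $\mathbb Ee^{-Y}=1$, Taylor expansion gives first $\mathbb EY=\mathcal O(h^2)$ and then $\mathbb Ee^{(q-1)Y}=1+\mathcal O(h^2)$.

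Here $v=1/I(f)$, which is strictly below the variance unless $f$ is Gaussian. For Student noise with $\nu>1$ degrees of freedom, $v=(\nu+3)/(\nu+1)$. Theorem 3 therefore applies even when $\nu\le2$ and the variance is infinite.

## 5 Concluding remarks and open problems

Separation and prior mass are enough to control the regret of TS, with or without tempering. In regular models they also lead to its exact worst-case constant.

The results have three limitations. At $\alpha=1$, our logarithmic instance-dependent bound covers only one-parameter exponential families. The lower-order constants may grow exponentially with $d$. We also assume throughout that the model is correctly specified. It would be interesting to find the worst-case constant under misspecification, where it may depend on $\alpha$ differently.

## Appendix A. Notations

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $K$, $T$, $\alpha$ or the individual gaps. In the proofs of Lemma 4 and Theorems 1(a) and 2, we measure means in units of $\sigma$, so that $\sigma=1$.

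We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

Arm $k$ is pulled at most once at each value of its count. Hence, for any nonnegative $\mathcal X$-measurable sequence $(g_n)$,

$$\mathbb E\Big[\sum_{t\le T}g_{n_k(t-1)}\,\mathbb P_t(i_t=k)\ \Big|\ \mathcal X\Big]\le\sum_{n\ge0}g_n. \tag{6}$$

## Appendix B. Proofs

### B.1 Proofs of the lemmas

**Proof of Lemma 1.** The first step uses the martingale method of Walker [2004] and the classical convex hull argument of Le Cam and Birgé; see also Kleijn and van der Vaart [2006].

Let $G$ be $\rho$-separated with $\Pi(G)>0$, and put $Q_n=\Pi(G)^{-1}\int_GL_n\,d\Pi$. While $Q_n>0$, we have $Q_{n+1}/Q_n=p_\nu(x_{n+1})/p_0(x_{n+1})$, where $\nu\propto L_n\mathbb 1_G\Pi$. Once $Q_n$ is zero it stays zero. Thus $Q_n^\beta e^{\beta(1-\beta)n\rho^2/2}$ is a nonnegative supermartingale starting at $1$.

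Let $\xi_G$ be the logarithm of its supremum, so that $\mathbb P(\xi_G>x)\le e^{-x}$. Since $\alpha\le1$, Jensen's inequality gives

$$Z_n(G)\le\Pi(G)Q_n^\alpha\le\Pi(G)\exp\{\alpha\xi_G/\beta-(1-\beta)\alpha n\rho^2/2\}. \tag{7}$$

By the definition of $B_r$, the process

$$e^{-(q-1)nr^2/2}\,\Pi(B_r)^{-1}\int_{B_r}L_n^{-(q-1)}d\Pi$$

is also a nonnegative supermartingale starting at $1$. Let $\xi'$ be the logarithm of its supremum. Jensen's inequality for the convex map $z\mapsto z^{-\alpha/(q-1)}$ gives

$$Z_n(B_r)\ge\Pi(B_r)\exp\{-\alpha\xi'/(q-1)-\alpha nr^2/2\}. \tag{8}$$

Write $F\cap U_R$ as a union of at most $N$ sets $G_{0,i}$ that are $\delta$-separated. For $j\ge1$, write $(F\cap U_{2^jR})\setminus U_{2^{j-1}R}$ as a union of at most $N$ sets $G_{j,i}$ that are $2^{j-1}R$-separated. These sets cover $F$. Discard those of prior mass zero and put

$$\xi=\max\Big\{\xi',\ \sup_{j,i}(\xi_{G_{j,i}}-j)\Big\}.$$

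A union bound gives $\mathbb P(\xi>x)\le3Ne^{-x}$. Summing (7) and using $R\ge\delta$, we obtain

$$Z_n(F)\le aN\,\Pi(B_r)\,e^{\alpha\xi/\beta-(1-\beta)\alpha n\delta^2/2}\Big[1+\sum_{j\ge1}2^{jd}e^{j/\beta}e^{-(1-\beta)\alpha nR^2(4^{j-1}-1)/2}\Big].$$

If $R\ge1$, the sets with $j\ge1$ are empty and the series is absent. Otherwise $(1-\beta)\alpha nR^2\ge1/\beta$, so the $j$th term is at most

$$\exp\{\beta^{-1}[j(d+1)-(4^{j-1}-1)/2]\}\le e^{(C-j)/\beta}.$$

The bracket is therefore at most $e^{C/\beta}$. Dividing by (8) proves (2). ∎

**Proof of Lemma 2.** Apply Lemma 1 with

$$\beta=\frac1{4\sqrt\ell},\qquad R=\delta,\qquad r=\sqrt\beta\,(\delta\wedge1),\qquad a=\kappa\beta^{-d/2}.$$

Put $u=\alpha n\delta^2$. There is a constant $C_1\ge4$ such that, whenever $u\ge2/\beta$,

$$\log\Pi_{k,n}(F)\le C_1\sqrt\ell\,(1+\xi)-(1-2\beta)u/2.$$

Define

$$u^*=\frac{2\{\ell+C_1\sqrt\ell(1+\xi)\}}{1-2\beta},\qquad \tau=\Big\lceil\frac{u^*}{\alpha\delta^2}\Big\rceil.$$

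Then $u^*\ge2/\beta$, so $\Pi_{k,n}(F)\le e^{-\ell}$ for all $n\ge\tau$. The bound on $\mathbb E\tau$ follows from $\mathbb E\xi\le C$ and $(1-2\beta)^{-1}\le1+\ell^{-1/2}$.

At most $\tau$ pulls of arm $k$ occur while its count is below $\tau$. In every later round, $\mathbb P_t(\theta^t_k\in F)\le e^{-\ell}$. ∎

**Proof of Lemma 3.** Let $E$ be the event that all arms other than $k$ draw a mean in $H$. By independence, $\mathbb P_t(M_t\in H)=(1-p)\mathbb P_t(E)$ and $\mathbb P_t(i_t=k)\ge p\,\mathbb P_t(E)$. ∎

**Proof of Lemma 4.** Choose $\beta\in(0,1)$ with $\alpha_0(1/\beta+1/(q-1))<1$. This is possible because $\alpha_0<1-1/q$. The set $F=\{\mu\le\mu^*-\varepsilon\}$ is $(N,\varepsilon)$-separated and disjoint from every $B_r$. Hence $O_n\le Z_n(F)/Z_n(B_r)$.

For $m\in\{1,2,4,\dots\}$, take

$$r=\min\{1,(\alpha m)^{-1/2}\},\qquad R=\max\Big\{\varepsilon,\frac r{\sqrt{\beta(1-\beta)}}\Big\}. \tag{9}$$

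Lemma 1 applies to every $n\in[m,2m)$. Indeed, $\beta(1-\beta)\alpha nR^2\ge1$ if $\alpha m\ge1$, and $R\ge1$ otherwise. On this block $\alpha nr^2/2\le1$ and $(R\wedge1)/r\le C\max\{1,\sqrt{\alpha m\varepsilon^2}\}$. Absorbing the resulting polynomial factor into the exponential gives

$$O_n\le Ce^{-c\alpha m\varepsilon^2}Y_m,\qquad Y_m=\exp\Big\{\alpha\Big(\frac1\beta+\frac1{q-1}\Big)\xi_m\Big\}.$$

Our choice of $\beta$ ensures that $\mathbb EY_m^s\le C$. By subadditivity of $z\mapsto z^s$,

$$\mathbb E\Big(\sum_{1\le n\le n_1}O_n\Big)^s\le C\sum_{m=2^j\le n_1}m^se^{-cs\alpha m\varepsilon^2}\le C\min\{n_1,(\alpha\varepsilon^2)^{-1}\}^s.$$

Also $O_0\le1/\Pi_{i^*}(B_1)\le\kappa$. Lemma 3 and (6) give

$$\mathbb E[W(\varepsilon)\mid\mathcal X]\le\min\Big\{T,\sum_{n\ge0}O_n\Big\}.$$

The last claim follows from $\min\{T,z\}\le T^{1-s}z^s$. ∎

**Proof of Lemma 5.** Choose $\beta$ and $q$ with $1/\beta+1/(q-1)\le1+\eta$. List the powers of two below $m_1$ in decreasing order as $b_0,b_1,\dots$, so that $b_j\le2^{-j}m_1$.

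On the block $[b_j,2b_j)$, apply Lemma 1 with $\delta=0$ and with $r,R$ given by (9) for $m=b_j$ and $\varepsilon=0$. By (5) we may take $a\le C$. Thus, throughout the block,

$$\pi_m^{-1}\le1+Z_m(F)/Z_m(B_r)\le Ce^{(1+\eta)\alpha\xi_j}.$$

Outside an event of probability at most $Ce^{-x}$, we have $\xi_j\le x+j/4$ for every $j$. In that case

$$\sum_{m<m_1}\pi_m^{-1}\le\pi_0^{-1}+Cm_1e^{(1+\eta)\alpha x}\sum_{j\ge0}2^{-j}e^{j/2}.$$

The series converges, and $\pi_0\ge\Pi(B_1)>0$. ∎

**Proof of Lemma 6.** We use the familiar device of touching a graph with a parabola. Choose a compact interval $J'\subset J$ of positive mass, and $\rho>0$ such that the closed $2\rho$-neighborhood of $J'$ lies in $J$.

Cover $J'$ by $\mathcal O(1/t)$ intervals $[b-t,b)$ that meet it. For small enough $t<\rho$, one of them has mass greater than $t^2/\rho^2$. Fix that $b$ and put

$$\phi(z)=\Pi((-\infty,z))+(b-z)^2/\rho^2 .$$

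This function is lower semicontinuous and coercive, so it attains its minimum over $(-\infty,b]$ at some $\vartheta$. Since $\phi(b-t)<\phi(b)\le1$, the number $h=b-\vartheta$ lies in $(0,\rho]$. In particular $\vartheta\in J$.

For $r\le h$, the inequality $\phi(\vartheta+r)\ge\phi(\vartheta)$ gives $\Pi([\vartheta,\vartheta+r))\ge hr/\rho^2$. For all $r>0$, the inequality $\phi(\vartheta-r)\ge\phi(\vartheta)$ gives

$$\Pi([\vartheta-r,\vartheta))\le\min\{1,(2hr+r^2)/\rho^2\}\le3r/\rho. \qquad∎$$

### B.2 Proofs of the upper bounds

We use the inequality $(1-\eta)^{-2}\le1+6\eta$ for $0\le\eta\le1/2$.

**Proof of Theorem 1(a).** In (4), take $\eta=\ell_k^{-1/3}/2$. Apply Lemma 2 with $\ell=\ell_k$ and Lemma 4 with $s=1$. Since $Te^{-\ell_k}\le1/(\alpha\Delta_k^2)$,

$$\mathbb En_k(T)\le1+\kappa+\frac{(1+6\eta)(2\ell_k+C\sqrt{\ell_k})+1+C\eta^{-2}}{\alpha\Delta_k^2}\le C+\frac{2\ell_k+C\ell_k^{2/3}}{\alpha\Delta_k^2}.$$

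Multiply by $\Delta_k$ and sum over the arms with $\Delta_k>\lambda$. The other arms contribute at most $\lambda T$ in total. ∎

**Proof of Theorem 1(b).** By Proposition 2, the assumptions hold with $q=3$. Fix a suboptimal arm $k$ and put

$$\varepsilon=\Delta_k/2,\qquad \ell=\log(e+\alpha T\Delta_k^2),\qquad n_1=e^{-\ell}/(\alpha\varepsilon^2).$$

The gaps are bounded, so additive constants can be absorbed into $C/(\alpha\varepsilon^2)$. Lemma 2 gives $\mathbb EV_k(\varepsilon)\le C\ell/(\alpha\varepsilon^2)$. Lemma 4 with $s=1/2$ gives

$$\mathbb EW(\varepsilon)\le\kappa+C\sqrt{Tn_1}+\sum_{n>n_1}\mathbb EO_n\le\frac C{\alpha\varepsilon^2}+\sum_{n>n_1}\mathbb EO_n. \tag{10}$$

Write $\theta_0=\theta_{0,i^*}$ and $F=\{\mu\le\mu^*-\varepsilon\}$. Choose $\rho\in(0,1]$ such that the closed $2\rho$-neighborhood of $\mathcal C$ lies in $\Theta$. Take $h=c\varepsilon$, with $c$ so small that $4h\le\rho$ and $F\subseteq\{\theta\le\theta_0-4h\}$. The interval $B=[\theta_0-2h,\theta_0-h]$ is disjoint from $F$ and has mass at least $ch$.

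For $\theta\in F$ and $u\in B$,

$$\log\int\frac{p_0p_\theta}{p_u}=-\int_0^{\theta_0-u}\{A'(u+z)-A'(\theta+z)\}\,dz\le-ch\min\{\theta_0-\theta,1\}.$$

The inequality holds because $A'$ is increasing and $A''$ is bounded below on the chosen neighborhood.

Jensen's inequality gives both $Z_n(B)^{-1}\le\Pi(B)^{-2}\int_BL_n^{-\alpha}d\Pi$ and $\mathbb E(L_n(\theta)/L_n(u))^\alpha\le(\int p_0p_\theta/p_u)^{\alpha n}$. As the prior density is bounded, it follows that

$$\mathbb EO_n\le\frac Ch\Big(\int_{4h}^\infty e^{-c\alpha nhz}dz+e^{-c\alpha nh}\Big)\le\frac{C}{\alpha n\varepsilon^2}\,e^{-c\alpha n\varepsilon^2}.$$

Summing over $n>n_1$ gives at most $C\ell/(\alpha\varepsilon^2)$. By (4) and (10), $\mathbb En_k(T)\le C\ell/(\alpha\Delta_k^2)$, and we conclude as in part (a). ∎

**Proof of Theorem 2.** Put $\ell_0=\log(eK)$ and $\eta=1/(2\sqrt{\ell_0})$. A round with $i_t=k$ and $M_t\le\mu^*-\eta\Delta_k$ is counted in $W(\varepsilon)$ for every $\varepsilon\le\eta\Delta_k$. Therefore

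$$\mathcal R(T)\le\sum_{k:\Delta_k>0}\Delta_k\,\mathbb EV_k((1-\eta)\Delta_k)+\frac1\eta\int_0^{\eta\Delta_{\max}}\mathbb EW(\varepsilon)\,d\varepsilon. \tag{11}$$

*The integral.* Fix $s=\alpha_0\in(1/2,1-1/q)$. Lemma 4 then applies for every $\alpha\le1$. Using also $W\le T$, we bound the second term of (11) by

$$\kappa\Delta_{\max}+\frac1\eta\sqrt{\frac T\alpha}\int_0^\infty\min\{1,Cz^{-2s}\}\,dz\le\kappa\Delta_{\max}+C\sqrt{\frac{KT}\alpha}.$$

*The sum.* Let $w_k=(\mathbb EV_k((1-\eta)\Delta_k)-1)_+$, so that $\sum_kw_k\le T$. The first term of (11) is at most $\sum_k\Delta_k+\sum_k\Delta_kw_k$.

Put $z_k=\Delta_k\sqrt{\alpha T/K}$ and apply Lemma 2 with $\ell=\ell_0+2\log\max\{\ell_0,z_k\}$. Then $Te^{-\ell}\le1/(\alpha\Delta_k^2)$, and so

$$\alpha\Delta_k^2w_k\le(1+6\eta)(2\ell+C\sqrt\ell)+1. \tag{12}$$

If $z_k>\ell_0$, then $\ell\le3z_k$, and (12) gives $\Delta_kw_k\le C\sqrt{T/(\alpha K)}$. These arms contribute at most $C\sqrt{KT/\alpha}$.

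If $z_k\le\ell_0$, the right side of (12) is at most $2\ell_0+C\sqrt{\ell_0}$. By the Cauchy–Schwarz inequality,

$$\sum_{z_k\le\ell_0}\Delta_kw_k\le\Big(T\sum_{z_k\le\ell_0}\Delta_k^2w_k\Big)^{1/2}\le\sqrt{\frac{KT}\alpha}\big(\sqrt{2\log K}+C\big).$$

Adding the contributions proves the theorem. ∎

**Proof of the upper bound in Theorem 3.** Fix $\sigma_0^2>v^*$ and take $\delta_0$ from Proposition 2. In the preceding proof, we change only the treatment of arms with $z_k\le\ell_0$, and we return to the original units.

For those with $\Delta_k\le\delta_0$, Lemma 2 applies with $\delta=(1-\eta)\Delta_k/\sigma_0$. It gives $\alpha\Delta_k^2w_k\le2\sigma_0^2\ell_0+C\sqrt{\ell_0}$, and we use Cauchy–Schwarz as before. For those with $\Delta_k>\delta_0$, (12) gives $\Delta_kw_k\le C\ell_0/\alpha$. The gaps are bounded on $\mathcal C$, so

$$\mathcal R^*(\mathcal C)\le\sigma_0\sqrt{\frac{2KT\log K}\alpha}+C\sqrt{\frac{KT}\alpha}+\frac{CK\log(eK)}\alpha .$$

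The last two terms are of lower order under (3). Let $\sigma_0^2\downarrow v^*$. ∎

### B.3 Proofs of the lower bounds

We prove the lower bound in Theorem 3 and Theorem 4 together.

*Step 1: the instance.* For Theorem 3, let $\vartheta$ be any interior point of $\mathcal C$. Then (5) holds by Proposition 2.

For Theorem 4, take $\vartheta$ from Lemma 6. The localizing sets constructed in the proof of Proposition 2 do not depend on the prior, and they satisfy $U_R\subseteq[\vartheta-CR,\vartheta+CR]$ for small $R$. Also $B_r\supseteq[\vartheta,\vartheta+cr)$ by (R2). Lemma 6 therefore gives (5) with $d=1$.

In both cases, write $y=\mu(\vartheta)$, $v=v(\vartheta)$ and $b=I(\vartheta)^{-1}\nabla\mu(\vartheta)/v$. Then $\nabla\mu(\vartheta)^\top b=1$ and $b^\top I(\vartheta)b=1/v$. Fix $\eta\in(0,1/3)$, on which constants may now depend, and set

$$\delta^2=\frac{2vK\log K}{(1+\eta)^5\alpha T},\qquad m_1=\Big\lceil\frac{(1+\eta)T}K\Big\rceil .$$

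Under (3), $\delta\to0$ and $T/K\to\infty$. Give arm 1 the parameter $\vartheta-\eta\delta b$, and give every other arm the parameter $\vartheta'=\vartheta-\delta b$. These parameters eventually lie in $\mathcal C$, or in $J$ respectively. Arm 1 is optimal, and all other gaps equal $(1-\eta+o(1))\delta$.

*Step 2: a divergence expansion.* We claim that

$$D_{1+\eta}(P_{\vartheta'}\|P_\vartheta)=(1+\eta+o(1))\frac{\delta^2}{2v}. \tag{13}$$

By (R2), $P_{\vartheta'}\ll P_\vartheta$ for small $\delta$. Put $w=\sqrt{p_{\vartheta'}/p_\vartheta}-1$. Then $e^{\eta D_{1+\eta}}-1=\mathbb E_\vartheta\phi(w)$, where

$$\phi(w)=(1+w)^{2+2\eta}-1-(1+\eta)\{(1+w)^2-1\}.$$

By (R1), $w/\delta$ converges in $L^2(P_\vartheta)$ to a variable with second moment $1/(4v)$. The ratio $\phi(w)/w^2$ is bounded on each interval $[-1,M]$ and tends to $2\eta(1+\eta)$ at zero. Hence, for each $M>0$,

$$\delta^{-2}\,\mathbb E_\vartheta[\phi(w);w\le M]\to\frac{\eta(1+\eta)}{2v}.$$

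Moreover, $\phi(w)=o(w^4)$ as $w\to\infty$, and $\mathbb E_\vartheta[w^4;w>0]\le e^{D_2(P_{\vartheta'}\|P_\vartheta)}-1=\mathcal O(\delta^2)$. Letting $M\to\infty$ proves (13).

*Step 3: anti-concentration of the suboptimal arms.* Let $\pi_{k,m}=\Pi_{k,m}(\mu\ge y)$. In Lemma 5 take $x=(1+\eta)^{-2}\alpha^{-1}\log K$. The threshold there becomes

$$\Lambda=Cm_1K^{1/(1+\eta)}=o(T).$$

For $k\ge2$, the event $E_k=\{\sum_{m<m_1}\pi_{k,m}^{-1}>\Lambda\}$ depends only on the first $m_1$ rewards of arm $k$. Hölder's inequality and Lemma 5 give

$$\mathbb P(E_k)\le\Big(Ce^{-x}\exp\{m_1D_{1+\eta}(P_{\vartheta'}\|P_\vartheta)\}\Big)^{\eta/(1+\eta)}.$$

By (13), $m_1D_{1+\eta}=(1+o(1))\,x/(1+\eta)$. Since $x\to\infty$, we get $\mathbb P(E_k)\to0$.

*Step 4: comparison with the optimal arm.* We show that, after excluding an event of probability $o(1)$ for stream 1 and another for stream $k$,

$$\mathbb P_t(i_t=1)\le\eta+\frac{2\,\mathbb P_t(i_t=k)}{\pi_{k,m}} \tag{14}$$

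in every round with $m':=n_1(t-1)\ge\eta T$ and $m:=n_k(t-1)<m_1$.

In the setting of Theorem 3, the set $\{\mu\ge y\}$ is $(N,c\delta)$-separated from the parameter of arm 1. Apply Lemma 2 to it with $\ell=\log(1/\eta)$. Then $\mathbb E\tau\le1+C/(\alpha\delta^2)=o(T)$, so $\tau\le\eta T$ with probability $1-o(1)$. On that event, $\mathbb P_t(i_t=1)\le\eta+\mathbb P_t(M_t<y)$. Lemma 3 for arm $k$ now gives (14).

In the setting of Theorem 4, the posterior of arm 1 need not be consistent, so we argue by monotonicity. Let $\bar x_{m'}$ be the average of the first $m'$ rewards of arm 1, and put $S_m=\sum_{i\le m}(x_{k,i}-\mu_{0,k})$. We use two maximal inequalities.

- Doob's inequality for the reverse martingale $\bar x_{m'}$ shows that $\bar x_{m'}\le y-\eta\delta/2$ for all $m'\ge\eta T$, except with probability $C/(T\delta^2)=o(1)$.
- Kolmogorov's inequality shows that $\max_{m\le m_1}|S_m|\le m_1\delta$, except with probability $C/(m_1\delta^2)=o(1)$.

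Assume both bounds hold. For large $K$ we have $m'\ge m$. At any $\theta\ge\vartheta$, the derivative of the log-likelihood of arm 1 minus that of arm $k$ equals

$$-(m'-m)(\mu(\theta)-y)-m'(y-\bar x_{m'})+m(y-\mu_{0,k})-S_m .$$

This is at most $-\eta^2T\delta/2+3m_1\delta$, which is negative for large $K$. The two arms have the same prior, so the ratio of their posterior densities decreases on $\{\theta\ge\vartheta\}$. It follows that the draw of arm $k$, conditioned to be at least $\vartheta$, stochastically dominates the draw of arm 1.

The chance that arm $k$ is selected is nondecreasing in its draw. Hence $\mathbb P_t(i_t=k)/\pi_{k,m}$ is at least its chance of selection when its draw is replaced by an independent copy of the draw of arm 1.

Implement tie-breaking by independent uniform labels. Whenever arm 1 wins in the original experiment, arm 1 or arm $k$ wins in the modified one. There the two arms are exchangeable. Thus $\mathbb P_t(i_t=k)/\pi_{k,m}\ge\mathbb P_t(i_t=1)/2$, which gives (14).

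*Step 5: counting.* Call an arm $k\ge2$ *good* if its stream avoids $E_k$ and the exceptional event of Step 4. By Markov's inequality, the following $\mathcal X$-measurable event has probability $1-o(1)$: stream 1 avoids its exceptional event, and at least $(1-\eta/4)K$ arms are good. We work on this event.

In any round $t\le T$, at most $T/m_1\le K/(1+\eta)$ arms have been pulled $m_1$ or more times. So at least $\eta K/4$ good arms have fewer than $m_1$ pulls. Averaging (14) over them shows that, when $n_1(t-1)\ge\eta T$,

$$\mathbb P_t(i_t=1)\le\eta+\frac8{\eta K}\sum_{k\text{ good}}\mathbb 1\{n_k(t-1)<m_1\}\,\frac{\mathbb P_t(i_t=k)}{\pi_{k,n_k(t-1)}} .$$

Summing over $t$ and using (6), we obtain

$$\mathbb E[n_1(T)\mid\mathcal X]\le2\eta T+1+8\Lambda/\eta.$$

Therefore $\mathbb En_1(T)\le(2\eta+o(1))T$, and

$$\mathcal R(T)\ge\left(\frac{(1-\eta)(1-2\eta)}{(1+\eta)^{5/2}}-o(1)\right)\sqrt{\frac{2v(\vartheta)KT\log K}\alpha}.$$

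Let $\eta\downarrow0$. Theorem 4 follows because $v(\vartheta)=A''(\vartheta)$ and $\vartheta\in J$. Theorem 3 follows because $v$ is continuous, so $v(\vartheta)$ can be taken arbitrarily close to $v^*$. ∎

### B.4 Verification of the assumptions

**Proof of Proposition 1.** We apply to mixtures the Hölder argument behind the transportation inequality of JPBM. For any statistic $f$, any $\lambda$, and any $\nu$ with $\nu(G)=1$,

$$\int p_\nu^\beta p_0^{1-\beta}\le\Big(\sup_{\theta\in G}\mathbb E_\theta e^{-(1-\beta)\lambda f}\Big)^\beta\Big(\mathbb E_{\theta_0}e^{\beta\lambda f}\Big)^{1-\beta}. \tag{15}$$

(a) Take $\lambda=r/\sigma$. The logarithm of the right side is at most

$$\beta(1-\beta)(-\lambda\sigma r+\lambda^2\sigma^2/2)=-\beta(1-\beta)r^2/2.$$

For sub-Gaussian models, use $f(x)=x$ and $f(x)=-x$.

(b) Suppose $G=\{\mu\ge\mu(\theta_0)+\delta\}$ is nonempty, and let $\theta_1$ be its left endpoint. Use (15) with $f(x)=x$ and $\lambda=\theta_1-\theta_0$. The family is stochastically increasing, so the supremum is attained at $\theta_1$.

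With $\theta_\beta=\theta_0+\beta\lambda$, minus the logarithm of the right side of (15) equals

$$\beta A(\theta_1)+(1-\beta)A(\theta_0)-A(\theta_\beta)=\beta\,\mathrm{KL}(P_{\theta_\beta}\|P_{\theta_1})+(1-\beta)\,\mathrm{KL}(P_{\theta_\beta}\|P_{\theta_0}).$$

Since $A''\le\sigma^2$, each divergence is at least the squared difference of the means divided by $2\sigma^2$. Now use $\beta(\delta-z)^2+(1-\beta)z^2\ge\beta(1-\beta)\delta^2$ with $z=\mu(\theta_\beta)-\mu(\theta_0)$. The set $\{\mu\le\mu(\theta_0)-\delta\}$ is handled symmetrically. ∎

**Proof of Proposition 2.** By compactness, it suffices to find constants that are uniform over $\theta_0$ in a neighborhood of a fixed $\bar\theta\in\mathcal C$. Let $\dot l_\theta$ denote the score. By (R1), for bounded $f$ the map $\theta\mapsto\mathbb E_\theta f$ is $C^1$, with gradient $\mathbb E_\theta[f\dot l_\theta]$.

(a) Truncate the coordinates of $\dot l_{\bar\theta}$ at a high level. The expectation of the resulting statistic has a nonsingular Jacobian at $\bar\theta$, so it is bi-Lipschitz near $\bar\theta$. The statistic $\psi$ from (R3) distinguishes all remaining parameters from those close to $\bar\theta$.

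After rescaling, we obtain statistics $f_1,\dots,f_m$ with values in $[-1,1]$ and a constant $c_0\in(0,1)$ such that

$$\rho(\theta):=\max_i|\mathbb E_\theta f_i-\mathbb E_{\theta_0}f_i|\ge c_0\min\{\|\theta-\theta_0\|,1\}$$

for all $\theta\in\Theta$ and all $\theta_0$ near $\bar\theta$.

For $R<1$ put $U_R=\{\rho<R\}$. Its complement is $(2m,R)$-separated, by Hoeffding's lemma and Proposition 1(a). For $R<c_0$, the set $U_R$ lies in the ball of radius $R/c_0$ about $\theta_0$. The prior density is bounded, so $\Pi(U_R)\le CR^d$ for all $R\le1$.

By (R2) and continuity of $\nabla\mu$, for $r\le1$ the set $B_r$ contains every $\theta_0+h$ such that $\|h\|\le cr$ and $h$ makes an angle of at most $\pi/4$ with $\nabla\mu(\bar\theta)$. Hence $\Pi(B_r)\ge cr^d$, which proves Assumption 3.2.

For small $R$, we have $|\mu(\theta)-\mu(\theta_0)|\le CR$ on $U_R$. The gaps are bounded on $\mathcal C$. For sufficiently large $\sigma$, the set $\{|\mu-\mu(\theta_0)|\ge\delta\}$ is therefore disjoint from $U_{\delta/\sigma}$ for every $\delta\le\Delta_{\max}$. This proves Assumption 3.1.

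(b) Choose $\gamma>0$ so small that $\sigma_1=\sigma_0-\gamma/c_0$ is positive and satisfies $\sigma_1^2>v(\bar\theta)+\gamma$. Let $f$ be a truncation of the efficient influence function $\nabla\mu(\bar\theta)^\top I(\bar\theta)^{-1}\dot l_{\bar\theta}$. If the truncation level is high enough, then on a small ball about $\bar\theta$,

$$\|\nabla\mathbb E_\theta f-\nabla\mu(\theta)\|\le\gamma,\qquad \operatorname{Var}_\theta f\le v(\bar\theta)+\gamma .$$

Since $f$ is bounded, on that ball $\log\mathbb E_\theta e^{\lambda(f-\mathbb E_\theta f)}\le\sigma_1^2\lambda^2/2$ for all sufficiently small $|\lambda|$.

Put $R=\delta/\sigma_0$ and $G=\{\mu\ge\mu(\theta_0)+\delta\}\cap U_R$. For small $\delta$ and $\theta_0$ near $\bar\theta$, every $\theta\in G$ lies in the ball and satisfies

$$\mathbb E_\theta f-\mathbb E_{\theta_0}f\ge\delta-\gamma R/c_0=\sigma_1R.$$

So $G$ is $R$-separated by Proposition 1(a). Since $\Theta\setminus U_R$ is $(2m,R)$-separated, the set $\{\mu\ge\mu(\theta_0)+\delta\}$ is $(2m+1,R)$-separated. ∎
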